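\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3cm]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sfF}{\mathsf{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Dif}{\mathrm{D}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

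\title[Second-order delocalization of bias]{Second-order delocalization of bias in unadjusted Hamiltonian Monte Carlo and underdamped Langevin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hamiltonian Monte Carlo and underdamped Langevin are often run without a Metropolis correction, at the price of a bias that depends on the step size $h$. Chen, Cheng, Niles-Weed and Weare showed that, for strongly log-concave targets on $\bR^d$ with weak or sparse interactions, every $K$-dimensional marginal has $W_2$ bias $O(h\sqrt K)$ up to powers of $\log d$. We prove that the bias is $O(h^2\sqrt K)$ up to logarithms under the same assumptions, which give no control of third derivatives. About $K^{1/4}$ integration steps therefore suffice, in place of $K^{1/2}$. For sparse interactions our bound contains no logarithm, does not depend on $d$, and has a smaller power of the condition number. Its order in $h$ and $K$ is optimal for Hamiltonian Monte Carlo. The results extend to diagonally dominant Hessians and to long-range interactions with polynomial decay, and they hold uniformly up to infinite friction. The proof compares the integrator with an exactly stationary chain, built by transport, that follows it to third order in every coordinate.
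\end{abstract}

\maketitle

\section{Introduction}

Hamiltonian Monte Carlo (HMC) and underdamped Langevin (UL) sample a density $\pi\propto\exp(-V)$ on $\bR^d$ by attaching a momentum $p$ to the position $q$ and simulating
\begin{equation}\label{eq:sde}
\mathrm{d}q_t=p_t\dd t,\qquad \mathrm{d}p_t=-\nabla V(q_t)\dd t-\gamma p_t\dd t+\sqrt{2\gamma}\dd B_t .
\end{equation}
UL uses a friction $\gamma>0$, while HMC takes $\gamma=0$ and redraws the momentum at regular times. In both cases $\mu=\pi\otimes\mathcal N(0,I)$ is invariant.

A standard discretization of \eqref{eq:sde} is the BAOAB splitting \cite{LM}. Let $h$ be the step size, $\eta=e^{-\gamma h}$ and $\sigma=\sqrt{1-\eta^2}$. Write $x_j$ for the position after $j$ steps and $u_j$ for the momentum at that time minus $\frac h2\nabla V(x_j)$. In these variables the scheme is
\begin{equation}\label{eq:scheme}
\begin{aligned}
x_{j+1}&=x_j+\tfrac h2\big((1+\eta)u_j+\sigma\xi_j\big),\\
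u_{j+1}&=\eta u_j+\sigma\xi_j-h\nabla V(x_{j+1}),
\end{aligned}
\end{equation}
with independent $\xi_j\sim\mathcal N(0,I)$. \emph{Unadjusted UL} is the chain \eqref{eq:scheme} with $\eta\in[0,1)$. For $\eta=1$, \eqref{eq:scheme} is the leap-frog integrator. One iteration $X_k\mapsto X_{k+1}$ of \emph{unadjusted HMC} draws a fresh $\xi\sim\mathcal N(0,I)$, starts leap-frog from $x_0=X_k$ and $u_0=\xi-\frac h2\nabla V(x_0)$, and returns $X_{k+1}=x_m$. For either algorithm, $\rho_k$ denotes the law of the position after $k$ iterations and $\pi_h$ its limit.

\subsection{Motivation}
The distance $W_2(\pi_h,\pi)$ typically grows like $\sqrt d$, yet most quantities of interest involve only a few coordinates. Chen, Cheng, Niles-Weed and Weare \cite{CCNW1} found that the error in a few coordinates can be almost independent of $d$, and named this \emph{delocalization of bias}. They measure it by
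\[
W_{2,\ell^\infty}(\nu,\nu')=\inf_{X\sim\nu,\,Y\sim\nu'}\big(\bE|X-Y|_{\ell^\infty}^2\big)^{1/2}.
\]
If $\nu^S$ is the marginal of $\nu$ on a set $S$ of $K$ coordinates, then $W_2(\pi_h^S,\pi^S)\le\sqrt K\,W_{2,\ell^\infty}(\pi_h,\pi)$.

In \cite[Theorems 1.4 and 1.6]{CCNW2} the same authors treat unadjusted HMC and UL. For targets with condition number $\kappa$ they prove
\begin{equation}\label{eq:old}
W_{2,\ell^\infty}(\pi_h,\pi)\lesssim
\begin{cases}
\kappa\,h\sqrt{\log(2d)}&\text{for weak interactions},\\
\big(\kappa\log(2d)\big)^{1+n/2}\,h\sqrt{\log(2d)}&\text{for sparse interactions},
\end{cases}
\end{equation}
where $n$ is the growth exponent of the interaction graph. These bounds are of first order in $h$ although the integrators are of second order, and \cite{CCNW2} attributes the gap to the absence of assumptions on higher derivatives of $V$. We show that no such assumption is needed.

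\subsection{Literature review}
HMC goes back to \cite{DKPR}. For strongly convex potentials with Lipschitz gradient, synchronous coupling gives a first-order Wasserstein bias for unadjusted HMC and for splitting schemes. Second-order bounds for these methods were obtained under conditions on third or higher derivatives. See \cite{MV,Mon,BS,LPW,CDMS} for results of both kinds. Without such conditions, the paths of \eqref{eq:sde} cannot in general be approximated to an order better than $3/2$ from gradient queries \cite{CLW}.

Two recent papers go beyond the usual local error analysis, for the full $W_2$ distance. Pedrotti and Whalley \cite{PW} prove a first-order bias for the overdamped Euler scheme with only a Lipschitz gradient. They split the local error into a telescoping part and a martingale increment. Chen, Chewi, Lu and Zhang \cite{CCLZ} prove a complexity of order $d^{1/4}\varepsilon^{-1/2}$, under the same assumption, for the underdamped exponential midpoint method at friction $2\sqrt\beta$, where $\beta$ is the smoothness constant. They estimate a weighted divergence of the local error in $\dot H^{-1}$ and convert this into a Wasserstein bound by a transport interpolation. Their work is the closest to ours in method, and Section~\ref{sec:transport} follows the same principle. A bound on the full distance, however, controls only the average marginal. To control each marginal we need transport fields that are small in each coordinate.

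Delocalization for the overdamped Euler scheme was proved in \cite{CCNW1}. Lacker and Zhou \cite{LZ} removed the logarithm of $d$ for that scheme, worked in relative entropy, and treated weak interactions. Cui, Liu and Tong \cite{CLT} compare marginals of graphical models by Stein's method. Chen, Pedrotti and Whalley \cite{CPW} find dimension-free regimes for the overdamped Euler scheme in ridge-separable models. Earlier, \cite{BS,DE} gave dimension-free bounds for averaged observables. For arbitrary marginals of unadjusted HMC and UL, \eqref{eq:old} is the best result known to us.

\subsection{Main results}
The regularity assumption is that of \cite{CCNW2}.

\begin{assumption}\label{as:convex}
$V\in C^2(\bR^d)$ and $\alpha I\preceq\nabla^2V\preceq\beta I$ everywhere, with $0<\alpha\le\beta$. We set $\kappa=\beta/\alpha$.
\end{assumption}

The following parameter ranges, which contain those of \cite{CCNW2}, are in force throughout:
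\begin{equation}\label{eq:step}
\text{HMC: }\ h\le\frac1{2\sqrt\beta},\quad \frac1{\sqrt{20\beta}}\le mh\le\frac1{\sqrt\beta};
\qquad\quad
\text{UL: }\ h\le\frac{1-\eta}{2\sqrt\beta}.
\end{equation}
We set $b=1$ for HMC and $b=2$ for UL. A Gaussian target shows what one can hope for.

\begin{example}[Gaussian distributions]\label{ex:gauss}
For $V(x)=\frac\beta2|x|^2$, unadjusted HMC satisfies
\[
W_2(\pi_h^S,\pi^S)\ge\tfrac18\sqrt\beta\,h^2\sqrt{|S|},\qquad
W_{2,\ell^\infty}(\pi_h,\pi)\gtrsim\sqrt\beta\,h^2\sqrt{\log(2d)} .
\]
\end{example}

We write $V_i,V_{ij},\dots$ for partial derivatives and $J_{ij}=\sup_x|V_{ij}(x)|$. Our first class of targets is defined by diagonal dominance.

\begin{assumption}[weak interactions]\label{as:weak}
There is $\alpha_w>0$ such that
\[
V_{ii}(x)-\sum_{j\ne i}|V_{ij}(x)|\ge\alpha_w\qquad\text{for all $i$ and $x$.}
\]
The interactions are called \emph{uniformly weak} if this holds with $J_{ij}$ in place of $|V_{ij}(x)|$.
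\end{assumption}

In \cite{CCNW2} the off-diagonal row sums are at most $\alpha/50$ for HMC and $\alpha/20$ for UL. This gives Assumption~\ref{as:weak} with $\alpha_w=\frac{19}{20}\alpha$. Assumption~\ref{as:weak} also allows strong couplings. For instance, it holds with $\alpha_w=\alpha$ for $\frac\alpha2|x|^2+\sum_{i\sim j}\phi(x^{(i)}-x^{(j)})$ on any graph, whenever $\phi$ is convex.

\begin{theorem}[weak interactions]\label{thm:weak}
Under Assumptions~\ref{as:convex} and~\ref{as:weak}, unadjusted HMC and UL satisfy
\begin{equation}\label{eq:weak}
W_{2,\ell^\infty}(\pi_h,\pi)\lesssim\frac\beta{\alpha_w}\,h\sqrt{\log(2d)}\,
\min\Big\{1,\ h\sqrt\beta\,\log^b(2d)\log\frac1{h\sqrt\beta}\Big\}.
\end{equation}
If the interactions are uniformly weak, the factor $\log\frac1{h\sqrt\beta}$ can be dropped, and for every set $S$ of coordinates
\begin{equation}\label{eq:weak-marg}
W_2(\pi_h^S,\pi^S)\lesssim\frac\beta{\alpha_w}\sqrt\beta\,h^2\sqrt{|S|}.
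\end{equation}
\end{theorem}

The second class requires no dominance. Instead, interactions must decay with distance in a geometry of polynomial growth.

\begin{assumption}[sparse or decaying interactions]\label{as:decay}
There are a metric $\dist$ on $\{1,\dots,d\}$ and constants $n>0$, $C_0,C_1\ge1$ and $s\ge2$, with $s>n/2$, such that for all $i$ and all $t\ge0$,
\[
\#\{j:\dist(i,j)\le t\}\le C_0(1+t)^n,\qquad \sum_jJ_{ij}\big(1+\dist(i,j)\big)^s\le C_1\beta .
\]
\end{assumption}

This contains the sparsity assumption of \cite{CCNW2}, with the same $n$. There, $V_{ij}$ vanishes unless $i$ and $j$ are within distance $2$ in a graph whose balls of radius $2k$ have at most $C(k+1)^n$ vertices. If $\dist_G$ is the graph distance, one can take
\[
\dist=\min\{\lceil\dist_G/2\rceil,\,2+d^{1/n}\},\quad s=\max\{2,n\},\quad C_0=\max\{C,1\},\quad C_1=2^{s+n}C_0 .
\]
Assumption~\ref{as:decay} also covers variables indexed by a subset of $\mathbb Z^n$ with $J_{ij}\lesssim\beta(1+|i-j|)^{-s'}$ and $s'>n+\max\{2,n/2\}$. Decaying long-range interactions were left open in \cite[Section 6]{CCNW2}.

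\begin{theorem}[sparse or decaying interactions]\label{thm:decay}
Under Assumptions~\ref{as:convex} and~\ref{as:decay}, unadjusted HMC and UL satisfy, for every set $S$ of coordinates,
\begin{equation}\label{eq:decay-marg}
W_2(\pi_h^S,\pi^S)\lesssim\kappa^{1+n/4}\sqrt\beta\,h^2\sqrt{|S|}.
\end{equation}
Moreover,
\begin{equation}\label{eq:decay}
W_{2,\ell^\infty}(\pi_h,\pi)\lesssim\kappa^{1+n/4}\,h\sqrt{\log(2d)}\,\min\big\{1,\ h\sqrt\beta\,\log^b(2d)\big\}.
\end{equation}
\end{theorem}

The time needed to reach this accuracy is also independent of $d$.

\begin{corollary}\label{cor:cost}
Let Assumption~\ref{as:convex} hold, and let the interactions be uniformly weak or satisfy Assumption~\ref{as:decay}. Start HMC, or UL with $\gamma=4\sqrt\beta$ and zero momentum, at the minimizer of $V$. For $K\ge1$ and $\varepsilon\in(0,\frac12]$, there is a step size for which
\[
O\big(K^{1/4}\varepsilon^{-1/2}\log(K/\varepsilon)\big)
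\]
gradient evaluations give $W_2(\rho_k^S,\pi^S)\le\varepsilon$ for all $|S|\le K$. Here the implied constant depends only on $\alpha$, $\beta$ and the constants in the interaction assumption.
\end{corollary}

Up to constants, \eqref{eq:weak} and \eqref{eq:decay} are never worse than \eqref{eq:old}, and their second branches gain a power of $h$. Even the first branch of \eqref{eq:decay} improves \eqref{eq:old} by the factor $\kappa^{n/4}\log^{1+n/2}(2d)$. By Example~\ref{ex:gauss}, the order $h^2\sqrt{|S|}$ in \eqref{eq:weak-marg} and \eqref{eq:decay-marg} cannot be improved for HMC. The constants in the two theorems do not depend on the friction. At $\eta=0$, \eqref{eq:scheme} is the Leimkuhler--Matthews scheme for overdamped dynamics with time step $h^2/2$, so the order of its delocalized bias in that time step rises from $1/2$ to $1$.

There are two main difficulties. The first is that the leading error of the integrators involves $\nabla^3V$, which here is only a distribution. An integration by parts removes one derivative, but the obvious way of doing it makes each coordinate pay for all entries of the Hessian. We use the symmetry of $\nabla^3V$ to share the cost among the coordinates. The second is that this operation turns momentum errors into position errors, which friction does not damp. We show that the position errors change sign under time reversal and therefore largely cancel.

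\subsection{Organization of this paper}
Section~\ref{sec:sketch} sets up the coupling. Section~\ref{sec:transport} constructs the stationary chain to which the algorithms are compared, and Section~\ref{sec:prop} bounds the propagation of errors. Section~\ref{sec:error} treats their accumulation, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

\subsection{Notation}
We write $A\lesssim B$ or $A=O(B)$ if $A\le CB$, where $C$ is universal under Assumption~\ref{as:weak} and depends only on $(n,s,C_0,C_1)$ under Assumption~\ref{as:decay}. The symbol $|\cdot|$ is the Euclidean norm of a vector or the Hilbert--Schmidt norm of a tensor. For matrices, $|\cdot|_{\ell^2}$ and $|\cdot|_{\ell^\infty}$ are operator norms. For $r\ge2$ and a random vector $X$ of any dimension, let
\[
\|X\|_r=\max_i\big(\bE|X^{(i)}|^r\big)^{1/r},\qquad \cW_r(\nu,\nu')=\inf_{X\sim\nu,\,Y\sim\nu'}\|X-Y\|_r .
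\]
The closed convex hull of $\{\nabla^2V(x):x\in\bR^d\}$ is $\cH$. The Hamiltonian flow, which is \eqref{eq:sde} with $\gamma=0$, is $\Phi_t$. Its generator is $\cL=p\cdot\nabla_q-\nabla V\cdot\nabla_p$. The momentum flip is $\sfF(q,p)=(q,-p)$, and $\Dif$ denotes a Jacobian.

From now on \textbf{we take $\beta=1$}. This is achieved by multiplying positions and $h$ by $\sqrt\beta$, which leaves momenta and $\eta$ unchanged. In particular $h\le\frac12$.

\section{Sketch of Techniques}\label{sec:sketch}

\subsection{Wasserstein bias}
Both distances in the theorems are controlled by $\cW_r$. Since $d^{1/r}\le2$ for $r=r_d:=3\log(2d)$,
\begin{equation}\label{eq:compare}
W_2(\nu^S,\pi^S)\le\sqrt{|S|}\,\cW_2(\nu,\pi),\qquad W_{2,\ell^\infty}(\nu,\pi)\le2\,\cW_{r_d}(\nu,\pi).
\end{equation}
We always impose Assumption~\ref{as:convex} and work in one of three settings, each with its own parameters.
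\begin{center}
\begin{tabular}{llcccc}
\hline
&interactions&$r$&$\alpha_*$&$\Gamma$&$\Lambda$\\
\hline
(W)&weak&$r_d$&$\alpha_w$&$1$&$\log(1/h)$\\
(U)&uniformly weak&any $r\ge2$&$\alpha_w$&$1$&$1$\\
(D)&sparse or decaying&any $r\ge2$&$\alpha/3$&$\kappa^{n/4}$&$1$\\
\hline
\end{tabular}
\end{center}
The main results follow from a single estimate.

\begin{proposition}\label{prop:master}
Let $\cE=h\sqrt r\min\{1,hr^b\Lambda\}$. Let $\nu_*=\alpha_*/41$ for HMC and $\nu_*=\alpha_*h^2/(8(1-\eta))$ for UL. Start the algorithm at the minimizer $x_*$ of $V$, with $u_0=0$ for UL. In each setting,
\[
\cW_r(\rho_k,\pi)\lesssim\frac\Gamma{\alpha_*}\Big(\cE+\frac{\sqrt r}{\alpha_*}(1-\nu_*)^k\Big),
\qquad
\cW_r(\pi_h,\pi)\lesssim\frac\Gamma{\alpha_*}\,\cE .
\]
\end{proposition}

As in \cite{LPW,CCNW2}, we couple the algorithm to a chain that preserves $\mu$ exactly. Those papers build that chain from the Hamiltonian flow. We allow any random step that preserves $\mu$ and has the same symmetry under time reversal.

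\begin{definition}\label{def:step}
A \emph{stationary step} is a random pair $z=(q,p)$, $z'=(q',p')$ such that $z\sim\mu$, $z'\sim\mu$, and $(\sfF z',\sfF z)$ has the same law as $(z,z')$. Its \emph{position defect} $a$, \emph{midpoint} $y$ and \emph{momentum defect} $c$ are
\[
a=q'-q-\tfrac h2(p+p'),\qquad y=q+\tfrac h2p+\tfrac a2=q'-\tfrac h2p'-\tfrac a2,\qquad c=p'-p+h\nabla V(y).
\]
\end{definition}

Both defects would vanish if $z'$ came from $z$ by a half step of free motion, a full kick and another half step of free motion. Replacing $(z,z')$ by $(\sfF z',\sfF z)$ fixes $y$ and $c$ and changes the sign of $a$. Given $z_j\sim\mu$, to \emph{apply the step} means to draw $z_j'$ from the conditional law of $z'$ given $z=z_j$, with fresh randomness. We write $a_j,y_j,c_j$ for the resulting quantities and $\bar a_j=(a_j+a_{j+1})/2$.

\subsection{UL}\label{sec:sketch-ul}
Let $z_0\sim\mu$. Apply the step to $z_j$, and then set $z_{j+1}=(q_j',\eta p_j'+\sigma\xi_j)$ with the noise of \eqref{eq:scheme}. All $z_j$ and $z_j'$ have law $\mu$, and Definition~\ref{def:step} gives
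\begin{equation}\label{eq:ref}
\begin{aligned}
y_{j+1}&=y_j+\tfrac h2\big((1+\eta)p_j'+\sigma\xi_j\big)+\bar a_j,\\
p_{j+1}'&=\eta p_j'+\sigma\xi_j-h\nabla V(y_{j+1})+c_{j+1}.
\end{aligned}
\end{equation}
Put $\delta_j=y_j-x_j$, $e_j=p_j'-u_j$ and $H_j=\int_0^1\nabla^2V(x_j+t\delta_j)\dd t\in\cH$. Subtracting \eqref{eq:scheme} yields
\begin{equation}\label{eq:diff}
\delta_{j+1}=\delta_j+\tfrac h2(1+\eta)e_j+\bar a_j,\qquad e_{j+1}=\eta e_j-hH_{j+1}\delta_{j+1}+c_{j+1}.
\end{equation}

\subsection{HMC}\label{sec:sketch-hmc}
Suppose $Y_k\sim\pi$, and let $\xi$ be the momentum drawn in the next HMC iteration. Set $y_0=Y_k$ and $z_0'=z_1=\Phi_{h/2}(Y_k,\xi)$. For $1\le j<m$, apply the step to $z_j$ and set $z_{j+1}=z_j'$. Let $Y_{k+1}=y_m$ be the position of $\Phi_{h/2}(z_m)$, so that $Y_{k+1}\sim\pi$. The defects at the two ends are defined by
\begin{equation}\label{eq:ends}
\tfrac12a_0=q_1-\tfrac h2p_1-y_0,\qquad \tfrac12a_m=y_m-q_m-\tfrac h2p_m,\qquad c_0=p_1-\xi+\tfrac h2\nabla V(y_0).
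\end{equation}
Then \eqref{eq:diff} holds with $\eta=1$ up to $\delta_m$ and $e_{m-1}$, and
\begin{equation}\label{eq:hmc-init}
\delta_0=Y_k-X_k,\qquad e_0=-\tfrac h2H_0\delta_0+c_0,\qquad\delta_m=Y_{k+1}-X_{k+1}.
\end{equation}

For both algorithms it remains to find a stationary step with small defects and to solve the linear system \eqref{eq:diff}.

\section{A Transport Framework for the Local Error}\label{sec:transport}

For the exact step $z'=\Phi_hz$, the momentum defect is essentially the error of the midpoint rule for $\int_0^h\nabla V(q_t)\dd t$. A bounded Hessian makes this $O(h^2)$ only. Its effect on the \emph{law} of $z'$ is governed by $\cL$ applied to $p\cdot\nabla^2Vp-\Delta V$. The next proposition writes this distribution as the divergence of a field with small coordinates.

In settings (U) and (D) let $\bar V=V$. In setting (W) let $\bar V(x)=\bE V(x+\sqrt2h^2\xi)$ with $\xi\sim\mathcal N(0,I)$. In all cases $\nabla^2\bar V(x)\in\cH$. Define
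\[
G(q,p)=p\cdot\nabla^2\bar V(q)p-\Delta\bar V(q).
\]

\begin{proposition}[divergence representation]\label{prop:div}
In each setting there is a field $v:\bR^{2d}\to\bR^{2d}$ with $\|v(z)\|_r\lesssim r^{3/2}\Lambda$ for $z\sim\mu$, such that
\[
\bE_\mu[G\,\cL\psi]=\bE_\mu[\nabla\psi\cdot v]\qquad\text{for all }\psi\in C_c^1(\bR^{2d}).
\]
\end{proposition}

In settings (U) and (D) the idea is as follows. Each $V_{ijk}$ can be read as $\partial_kV_{ij}$, as $\partial_iV_{jk}$ or as $\partial_jV_{ki}$. We choose the reading whose Hessian entry has the smallest bound $J$. Coordinate $k$ is then charged only for entries with $|V_{ij}|^2\le J_{ik}J_{jk}$, and the right side has a bounded sum over $i$ and $j$. In setting (W) the rows of $J$ need not have bounded sums, and we decompose $\bar V$ along the heat flow instead. This is the source of the factor $\log(1/h)$.

Transporting mass along a field built from $v$ gives the following.

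\begin{proposition}[stationary steps]\label{prop:step}
In each setting there are stationary steps of the following two kinds:
\begin{enumerate}[\upshape(i)]
\item $\|a\|_r\lesssim h^3\sqrt r$ and $\|c\|_r\lesssim h^2\sqrt r$;
\item $\|a\|_r+\|c\|_r\lesssim h^3r^{3/2}\Lambda$.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:transport}.

\section{Bounds for Propagators}\label{sec:prop}

Eliminating $e_j$ from \eqref{eq:diff} gives a forced version of the three-term recurrence studied in \cite{CCNW2}. That paper expands the solution in powers of the $H_j$, with coefficients of alternating sign. We write it in terms of $M_j=I-H_j$, and the coefficients become nonnegative. As a result, any norm that is contracted by a step of gradient descent also controls HMC and UL. The proofs for this section are in Appendix~\ref{app:prop}.

\subsection{Norms adapted to the interactions}

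\begin{proposition}\label{prop:norm}
In each setting there is a norm $\tn\cdot$ on random vectors in $\bR^d$ with finite $r$-th moments such that
\begin{equation}\label{eq:equiv}
\|X\|_r\le\tn X\lesssim\Gamma\|X\|_r
\end{equation}
and, for every random matrix $H$ with values in $\cH$, however it depends on $X$,
\begin{equation}\label{eq:contract}
\tn{(I-H)X}\le(1-\alpha_*)\tn X .
\end{equation}
\end{proposition}

In setting (D) we use weighted Euclidean norms, in the manner of Combes and Thomas \cite{CT}. The weights vary on the length scale $\sqrt\kappa$, which explains the value $\Gamma=\kappa^{n/4}$.

\subsection{Bounds for HMC and UL}
The next two statements hold for any norm in which the matrices $H_j$ satisfy \eqref{eq:contract}.

\begin{proposition}[HMC]\label{prop:hmc}
If \eqref{eq:diff} holds with $\eta=1$ and $e_0=-\frac h2H_0\delta_0+c_0$, then
\[
\tn{\delta_m}\le\Big(1-\frac{\alpha_*}{41}\Big)\tn{\delta_0}+2\sum_{j=0}^{m-1}\big(\tn{\bar a_j}+\tn{c_j}\big).
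\]
\end{proposition}

\begin{proposition}[UL]\label{prop:ul}
There is $\lambda\in[0,1)$, depending only on $h$ and $\eta$, with $(1-\lambda)(1-\eta)\ge h^2/2$, for which solutions of \eqref{eq:diff} satisfy
\[
\alpha_*\tn{\delta_k}\lesssim\Big(1-\frac{\alpha_*h^2}{8(1-\eta)}\Big)^k\big(\tn{\delta_0}+\tn{e_0}\big)+\frac1h\sup_j\tn{c_j}+\sup_j\tn{Z_j},
\]
where $Z_k=\sum_{j=0}^k\lambda^{k-j}\bar a_j$.
\end{proposition}

\section{Discretization Error and Sampling Bias}\label{sec:error}

\subsection{Discretization error in HMC}
One iteration contains fewer than $1/h$ interior defects, each of order $h^3$ by Proposition~\ref{prop:step}(ii). The three end defects \eqref{eq:ends} are of order $h^2$. The sum in Proposition~\ref{prop:hmc} is therefore of order $h^2$.

\subsection{Discretization error in UL}
The triangle inequality gives only
\begin{equation}\label{eq:Zcrude}
\|Z_k\|_r\le\frac{\|a\|_r}{1-\lambda}\le\frac{2(1-\eta)}{h^2}\|a\|_r,
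\end{equation}
which is of first order in $h$ when $\gamma h\gtrsim1$. Because $a$ is odd under time reversal, its sums can be expressed through forward and backward martingales. This device is due to Lyons and Zheng \cite{LyZ}; see \cite{SVY} for non-reversible processes. It requires no regularity of the stationary step.

\begin{proposition}[cancellation of position defects]\label{prop:cancel}
For the chain of Section~\ref{sec:sketch-ul}, built from any stationary step, and for any $\lambda\in[0,1)$, $r\ge2$ and $k\ge0$,
\[
\Big\|\sum_{j=0}^k\lambda^{k-j}a_j\Big\|_r\lesssim\frac{r\,\|a\|_r}{\sqrt{(1-\lambda)(1-\eta)}} .
\]
\end{proposition}

The proof is in Appendix~\ref{app:cancel}. With $\lambda$ from Proposition~\ref{prop:ul}, stationarity now gives, at every friction,
\begin{equation}\label{eq:Zfine}
\|Z_k\|_r\lesssim\frac rh\|a\|_r .
\end{equation}

\subsection{Assembling the bias bounds}
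We insert these estimates in Propositions~\ref{prop:hmc} and~\ref{prop:ul}, using whichever step of Proposition~\ref{prop:step} gives the smaller result. This proves Proposition~\ref{prop:master}, and \eqref{eq:compare} then gives the theorems. Appendix~\ref{app:bias} has the details.

\section{Conclusions and Discussions}\label{sec:concl}

For the targets considered here, a bounded Hessian is enough for leap-frog and BAOAB to be second-order accurate on every low-dimensional marginal, at worst up to logarithms. For sparse, decaying or uniformly weak interactions, the number of steps needed for $K$ coordinates scales like $K^{1/4}\log(2K)$ and does not involve $d$.

Several quantitative questions remain. We do not know whether the factor $\log\frac1{h\sqrt\beta}$ in \eqref{eq:weak} is necessary. Our second-order bounds on $W_{2,\ell^\infty}$ contain $\log^{3/2}(2d)$ for HMC and $\log^{5/2}(2d)$ for UL, whereas Example~\ref{ex:gauss} forces only $\log^{1/2}(2d)$. We prove no lower bound for UL, and we do not claim that the powers of $\kappa$ are sharp.

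The proofs in Section~\ref{sec:transport} and Proposition~\ref{prop:cancel} do not use the contraction \eqref{eq:contract}. The main obstacle to treating small friction or non-convex potentials thus appears to be a substitute for Section~\ref{sec:prop}.

\appendix

\section{The Gaussian Example and Preliminary Estimates}\label{app:prelim}

\begin{proof}[Proof of Example~\ref{ex:gauss}]
With $\beta=1$, leap-frog preserves volume and the function $|p|^2+(1-h^2/4)|q|^2$. Hence $\pi_h=\mathcal N(0,\varsigma^2I)$ with $\varsigma=(1-h^2/4)^{-1/2}\ge1+h^2/8$. For any seminorm $N$ and any coupling of $X\sim\pi_h$ and $Y\sim\pi$, the triangle inequality gives $\|N(X-Y)\|_2\ge(\varsigma-1)\|N(Y)\|_2$. Take for $N$ the Euclidean norm of the coordinates in $S$, and then the $\ell^\infty$ norm.
\end{proof}

The flow $\Phi_t$ is a $C^1$ diffeomorphism that preserves $\mu$. We use the following bounds on it repeatedly.

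\begin{lemma}\label{lem:basic}
The following hold in each setting.
\begin{enumerate}[\upshape(a)]
\item $\|HX\|_r\lesssim\|X\|_r$ for all random $H\in\cH$ and $X\in\bR^d$. In {\upshape(W)}, $|H|_{\ell^\infty}\le2$ on $\cH$. In {\upshape(U)} and {\upshape(D)}, $\max_i\sum_jJ_{ij}\lesssim1$.
\item $\|(\Dif\Phi_t(z)-I)X\|_r\lesssim|t|\,\|X\|_r$ for $|t|\le1$ and all random $z,X\in\bR^{2d}$.
\item If $(q,p)\sim\mu$ and $H:\bR^d\to\cH$ is measurable, then $\|p\|_r$, $\|H(q)p\|_r$ and $\|\nabla V(q)\|_r$ are at most $\sqrt r$.
\item If $(q,p)\sim\mu$ and $(q_t,p_t)=\Phi_t(q,p)$, then $\|q_t-q-tp\|_r$ and $\|p_t-p+t\nabla V(q)\|_r$ are at most $t^2\sqrt r/2$ for all real $t$.
\item $\sup_x|\nabla\bar V(x)-\nabla V(x)|_{\ell^\infty}\lesssim h^2\sqrt r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In (W), each diagonal entry of $H$ is at most $1$ and dominates the rest of its row, so $|H|_{\ell^\infty}\le2$. Hence $\|HX\|_r\le2\||X|_{\ell^\infty}\|_r\le4\|X\|_r$, because $r=r_d$. The row sums of $J$ are at most $2$ in (U) and at most $C_1$ in (D). In those settings use $|H_{ij}|\le J_{ij}$ and Minkowski's inequality.

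(b) The vector $\Dif\Phi_t(z)X=(X_t^q,X_t^p)$ has time derivative $(X_t^p,-\nabla^2V(q_t)X_t^q)$. Apply (a) and Gr\"onwall's inequality.

(c) Given $q$, the coordinates of $p$ and $H(q)p$ are centered Gaussians of variance at most $1$. For the gradient, integration by parts gives
\[
\bE_\pi|V_i|^r=(r-1)\bE_\pi\big[V_{ii}|V_i|^{r-2}\big]\le(r-1)\big(\bE_\pi|V_i|^r\big)^{1-2/r}.
\]

(d) We have $\ddot q_t=-\nabla V(q_t)$ and $\ddot p_t=-\nabla^2V(q_t)p_t$. Use Taylor's formula, stationarity and (c).

(e) Only (W) needs an argument. By (a), the left side is at most $2\sqrt2h^2\,\bE|\xi|_{\ell^\infty}\lesssim h^2\sqrt{r_d}$.
\end{proof}

\section{Construction of the Stationary Step}\label{app:transport}

In this appendix, norms of functions on phase space are taken under $\mu$, and $\bE_p$ is the expectation over $p\sim\mathcal N(0,I)$ at fixed $q$.

\subsection{The divergence representation}
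In this subsection subscripts on $p$ and $q$ denote coordinates. Let
\[
\He_{ij}=p_ip_j-\delta_{ij},\qquad \He_{ijk}=p_k\He_{ij}-\delta_{ik}p_j-\delta_{jk}p_i
\]
be the Hermite polynomials. They are symmetric in their indices. By orthogonality and Gaussian hypercontractivity \cite[Theorem 5.10]{Jan}, deterministic tensors $\cC$ and $\cB$ satisfy
\begin{equation}\label{eq:chaos}
\Big\|\sum_{jk}\cC_{jk}\He_{jk}\Big\|_r\le\sqrt2\,r\,|\cC|,\qquad
\Big\|\sum_{ijk}\cB_{ijk}\He_{ijk}\Big\|_r\le\sqrt6\,r^{3/2}|\cB| .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:div}]
\textbf{Reduction to a third-order term.}
Let $T_{ijk}(q)=\bE_p[\psi\He_{ijk}]$. This is a symmetric tensor of $C^1_c$ functions, and Gaussian integration by parts gives $T_{ijk}=\bE_p[\partial_{p_k}\psi\,\He_{ij}]$. Since $G=\sum_{ij}\bar V_{ij}\He_{ij}$,
\[
\bE_p[G\,\cL\psi]=2\,\bE_p[\nabla_q\psi\cdot\nabla^2\bar Vp]+\sum_{ijk}\bar V_{ij}(\partial_k-V_k)T_{ijk}.
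\]
Integrating against $\pi$, we obtain
\[
\bE_\mu[G\,\cL\psi]=2\,\bE_\mu[\nabla_q\psi\cdot\nabla^2\bar Vp]+\mathcal I,\qquad
\mathcal I=\sum_{ijk}\mathcal I_{ijk},\quad \mathcal I_{ijk}=\int\bar V_{ij}\,\partial_k(\pi T_{ijk})\dd q .
\]
We will find tensors $\cB^l(q)$ and $\cC^i(q)$, not depending on $\psi$, such that
\begin{equation}\label{eq:BC}
\begin{gathered}
\mathcal I=\sum_{ijkl}\bE_\pi[\cB^l_{ijk}\partial_lT_{ijk}]+\sum_{ijk}\bE_\pi[\cC^i_{jk}T_{ijk}],\\
\max_l\sup_q|\cB^l(q)|\lesssim\Lambda,\qquad\max_i\big\||\cC^i|\big\|_r\lesssim\sqrt r\,\Lambda .
\end{gathered}
\end{equation}
The required field then has the position and momentum components
\[
v_{q_l}=2(\nabla^2\bar Vp)_l+\sum_{ijk}\cB^l_{ijk}\He_{ijk},\qquad v_{p_i}=\sum_{jk}\cC^i_{jk}\He_{jk}.
\]
The bound on $\|v\|_r$ follows from Lemma~\ref{lem:basic}(c) and from \eqref{eq:chaos} applied at fixed $q$.

\medskip\noindent\textbf{Settings (U) and (D).}
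For $f\in C_c^\infty$ we have $\int V_{ij}\partial_kf=-\int V_j\partial_i\partial_kf=\int V_{jk}\partial_if$. By mollification the outer equality extends to $f\in C^1_c$. Hence $\mathcal I_{ijk}=\mathcal I_{jki}$.

Let $N_{ijk}$ be the number of entries of the list $(J_{ij},J_{jk},J_{ki})$ that equal its minimum. Put $\chi_{ijk}=3/N_{ijk}$ if $J_{ij}$ equals that minimum, and $\chi_{ijk}=0$ otherwise. Then $\chi_{ijk}+\chi_{jki}+\chi_{kij}=3$, so relabeling cyclically gives $\mathcal I=\sum\chi_{ijk}\mathcal I_{ijk}$. The identity in \eqref{eq:BC} therefore holds with
\[
\cB^l_{ijk}=\delta_{kl}\chi_{ijk}V_{ij},\qquad \cC^i_{jk}=-\chi_{ijk}V_{ij}V_k .
\]
Since $|\chi_{ijk}V_{ij}|\le3\min\{J_{ij},J_{jk},J_{ki}\}$, Lemma~\ref{lem:basic}(a) gives
\[
|\cB^l|^2\le9\sum_{ij}J_{il}J_{jl}\lesssim1,\qquad
|\cC^i|^2\le9\sum_{jk}J_{ij}J_{ik}V_k^2\lesssim\sum_kJ_{ik}V_k^2 .
\]
By Minkowski's inequality and Lemma~\ref{lem:basic}(c), the last sum has $L^{r/2}(\pi)$ norm $O(r)$. This proves \eqref{eq:BC}.

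\medskip\noindent\textbf{Setting (W).}
Write $f^{[t]}(x)=\bE f(x+\sqrt{2t}\,\xi)$ for the heat flow. For bounded $f$,
\[
\nabla f^{[t]}(x)=\frac{\bE[f(x+\sqrt{2t}\,\xi)\,\xi]}{\sqrt{2t}},\qquad
\nabla^2f^{[t]}(x)=\frac{\bE[f(x+\sqrt{2t}\,\xi)(\xi\xi^\top-I)]}{2t}.
\]
Bessel's inequality for Hermite polynomials then gives
\begin{equation}\label{eq:bessel}
|\nabla f^{[t]}|^2\le t^{-1}(f^2)^{[t]},\qquad|\nabla^2f^{[t]}|^2\le t^{-2}(f^2)^{[t]} .
\end{equation}
Here $\bar V=V^{[h^4]}=V^{[1]}-\int_{h^4}^1\Delta V^{[t]}\dd t$ is smooth, and $\mathcal I=-\sum\int\bar V_{ijk}\pi T_{ijk}$. Move one derivative of the Laplacian onto $\pi T_{ijk}$. This gives the identity in \eqref{eq:BC} with
\[
\cB^l_{ijk}=-\int_{h^4}^1V^{[t]}_{ijkl}\dd t,\qquad \cC^i_{jk}=-V^{[1]}_{ijk}-\sum_lV_l\,\cB^l_{ijk}.
\]
Apply \eqref{eq:bessel} to $f=V_{kl}$ and sum over $k$, using $\sum_kV_{kl}^2\le1$. We find
\[
|\cB^l|\le\int_{h^4}^1\frac{\mathrm dt}t=4\Lambda,\qquad\sum_{jk}\big(V^{[1]}_{ljk}\big)^2\le1 .
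\]
Next fix $q$ and $i$, and let $f(x)=\sum_lV_{il}(x)V_l(q)$. By Lemma~\ref{lem:basic}(a), $|f|\le2|\nabla V(q)|_{\ell^\infty}$. The second term of $\cC^i(q)$ equals $\int_{h^4}^1\nabla^2f^{[t]}(q)\dd t$. So \eqref{eq:bessel} yields $|\cC^i(q)|\le1+8\Lambda|\nabla V(q)|_{\ell^\infty}$. Finally $\||\nabla V|_{\ell^\infty}\|_r\le2\sqrt r$ because $r=r_d$, and $\Lambda\ge\log2$. This proves \eqref{eq:BC}.
\end{proof}

\subsection{From the divergence representation to a coupling}
We use the superposition principle \cite[Theorem 8.2.1]{AGS} in the following form. Let $(\nu_\theta)_{\theta\in[0,1]}$ be a weakly continuous family of probability measures on a Euclidean space. Let $\mathsf b_\theta$ be a Borel field with $\int_0^1\!\int|\mathsf b_\theta|^2\dd\nu_\theta\dd\theta<\infty$ and $\frac{\mathrm d}{\mathrm d\theta}\int\varphi\dd\nu_\theta=\int\nabla\varphi\cdot\mathsf b_\theta\dd\nu_\theta$ for all $\varphi\in C_c^\infty$. Then there is a random absolutely continuous path with $\zeta_\theta\sim\nu_\theta$ for all $\theta$ and $\dot\zeta_\theta=\mathsf b_\theta(\zeta_\theta)$ for almost all $\theta$.

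For $z\in\bR^{2d}$ let $q_t(z)$ be the position of $\Phi_tz$. The error of the midpoint rule along the trajectory that ends at $z$ is
\[
Q(z)=\int_0^h\nabla\bar V(q_{-t}(z))\dd t-h\nabla\bar V(q_{-h/2}(z)).
\]

\begin{lemma}\label{lem:transport}
We have $\|Q\|_r\le h^2\sqrt r/4$. There are random points $\tilde z\sim\mu$ and $z'\sim\mu$ with
\[
\big\|z'-\tilde z-(0,Q(\tilde z))\big\|_r\lesssim h^3r^{3/2}\Lambda .
\]
\end{lemma}

\begin{proof}
\textbf{Peano kernels.}
Let $\mathsf k(t)=\frac12\min\{t,h-t\}^2$ on $[0,h]$. Then $\mathsf k(0)=\mathsf k(h)=0$, $\int\mathsf k=h^3/24$ and $\int|\mathsf k'|=h^2/4$. Let $w(q,p)=(0,\nabla^2\bar V(q)p)$. An integration by parts on each half of $[0,h]$ gives
\begin{equation}\label{eq:peano}
(0,Q)=\int_0^h\mathsf k'(t)\,w\circ\Phi_{-t}\dd t .
\end{equation}
The bound on $\|Q\|_r$ follows from Lemma~\ref{lem:basic}(c).

\medskip\noindent\textbf{A smaller field with the same divergence.}
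Let $\psi\in C^1_c$ and $\psi_t=\psi\circ\Phi_t\in C^1_c$. The chain rule reads $\nabla\psi_t\cdot X=(\nabla\psi)\circ\Phi_t\cdot\Dif\Phi_tX$. Gaussian integration by parts gives $\bE_\mu[\nabla\psi_t\cdot w]=\bE_\mu[G\psi_t]$. Together with the invariance of $\mu$, these facts give
\[
\bE_\mu[\nabla\psi\cdot w\circ\Phi_{-t}]=\bE_\mu[(\nabla\psi)\circ\Phi_t\cdot w]
=\bE_\mu[G\psi_t]-\bE_\mu\big[(\nabla\psi)\circ\Phi_t\cdot(\Dif\Phi_t-I)w\big].
\]
Since $\partial_t\psi_t=\cL\psi_t$, Proposition~\ref{prop:div} gives
\[
\frac{\mathrm d}{\mathrm dt}\bE_\mu[G\psi_t]=\bE_\mu[\nabla\psi_t\cdot v]=\bE_\mu\big[(\nabla\psi)\circ\Phi_t\cdot\Dif\Phi_tv\big].
\]
Pair \eqref{eq:peano} with $\nabla\psi$ and integrate the term $\mathsf k'(t)\bE_\mu[G\psi_t]$ by parts in $t$. The result is
\begin{equation}\label{eq:same-div}
\bE_\mu[\nabla\psi\cdot(0,Q)]=\bE_\mu[\nabla\psi\cdot\tilde v],
\end{equation}
where
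\[
\tilde v=-\int_0^h\big[\mathsf k(t)\Dif\Phi_tv+\mathsf k'(t)(\Dif\Phi_t-I)w\big]\circ\Phi_{-t}\dd t .
\]
By Lemma~\ref{lem:basic}(b), $\|\tilde v\|_r\lesssim h^3(\|v\|_r+\|w\|_r)\lesssim h^3r^{3/2}\Lambda$.

\medskip\noindent\textbf{Interpolation.}
The map $Q$ is $C^1$. Differentiating its definition and using Lemma~\ref{lem:basic}(a,b), we get $\|\Dif Q\,X\|_r\lesssim h\|X\|_r$ for every field $X$. Gr\"onwall's inequality in the Euclidean norm gives $|\Dif\Phi_t-I|_{\ell^2}\le e^{|t|}-1$, so $|\Dif_pQ|_{\ell^2}\le2h(e^h-1)<\frac23$. Therefore
\[
\Xi_\theta(z)=z+\theta\,(0,Q(z)),\qquad\theta\in[0,1],
\]
is a $C^1$ diffeomorphism of $\bR^{2d}$. Let $\nu_\theta$ be the image of $\mu$ under $\Xi_\theta$. For $\varphi\in C_c^\infty$, the function $\psi=\varphi\circ\Xi_\theta$ is in $C^1_c$. By the chain rule and \eqref{eq:same-div},
\begin{align*}
\frac{\mathrm d}{\mathrm d\theta}\int\varphi\dd\nu_\theta
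&=\bE_\mu[(\nabla\varphi)\circ\Xi_\theta\cdot(0,Q)]\\
&=\bE_\mu[\nabla\psi\cdot(0,Q)]-\theta\,\bE_\mu\big[(\nabla\varphi)\circ\Xi_\theta\cdot(0,\Dif_pQ\,Q)\big]\\
&=\bE_\mu\big[(\nabla\varphi)\circ\Xi_\theta\cdot\big(\Dif\Xi_\theta\tilde v-\theta\,(0,\Dif_pQ\,Q)\big)\big].
\end{align*}
So the continuity equation holds for the field defined by $\mathsf b_\theta\circ\Xi_\theta=\Dif\Xi_\theta\tilde v-\theta(0,\Dif_pQ\,Q)$, and
\[
\|\mathsf b_\theta\circ\Xi_\theta\|_r\lesssim\|\tilde v\|_r+h\|Q\|_r\lesssim h^3r^{3/2}\Lambda .
\]
By Minkowski's inequality, the path from the superposition principle satisfies $\|\zeta_1-\zeta_0\|_r\lesssim h^3r^{3/2}\Lambda$. Take $z'=\zeta_0$ and $\tilde z=\Xi_1^{-1}(\zeta_1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
It is enough to find a pair $(z,z')$ with both marginals equal to $\mu$ and with the stated defects. Indeed, replacing the pair by $(\sfF z',\sfF z)$ with probability $\frac12$ then produces a stationary step with the same $\|a\|_r$ and $\|c\|_r$.

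Let $\tilde z\sim\mu$, $z=\Phi_{-h}\tilde z$ and $(q_t,p_t)=\Phi_tz$, and abbreviate $Q=Q(\tilde z)$. For (i) take $z'=\tilde z$. For (ii) take $(\tilde z,z')$ from Lemma~\ref{lem:transport}. In both cases define $R_q$ and $R_p$ by
\[
z'=(q_h+R_q,\ p_h+Q+R_p).
\]
In case (i), $R_q=0$ and $\|R_p\|_r=\|Q\|_r\lesssim h^2\sqrt r$. In case (ii), both norms are $O(h^3r^{3/2}\Lambda)$.

The position defect is
\[
a=\Big[\int_0^hp_t\dd t-\tfrac h2(p_0+p_h)\Big]+R_q-\tfrac h2(Q+R_p).
\]
The bracket is an error of the trapezoidal rule, and $\|\ddot p_t\|_r\le\sqrt r$ by Lemma~\ref{lem:basic}(c). Hence
\[
\|a\|_r\lesssim h^3\sqrt r+\|R_q\|_r+h\|R_p\|_r .
\]
Since $p_h-p_0=-\int_0^h\nabla V(q_t)\dd t$, the momentum defect is
\[
c=R_p+h\big(\nabla V(y)-\nabla V(q_{h/2})\big)+\int_0^h\nabla(\bar V-V)(q_t)\dd t-h\nabla(\bar V-V)(q_{h/2}).
\]
Because $y=q_0+\frac h2p_0+\frac a2$, Lemma~\ref{lem:basic}(d) gives
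\begin{equation}\label{eq:midpoint}
\|y-q_{h/2}\|_r\le\tfrac18h^2\sqrt r+\tfrac12\|a\|_r .
\end{equation}
By Lemma~\ref{lem:basic}(a,e) we conclude that $\|c\|_r\lesssim\|R_p\|_r+h^3\sqrt r+h\|a\|_r$. Both claims follow.
\end{proof}

Note that \eqref{eq:midpoint} holds for every stationary step, with $q_{h/2}\sim\pi$ the position of $\Phi_{h/2}z$.

\section{Proofs of the Propagator Bounds}\label{app:prop}

\subsection{The norms}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
\textbf{Setting (W).} Take $\tn X=\||X|_{\ell^\infty}\|_r$, which lies between $\|X\|_r$ and $2\|X\|_r$. The inequality in Assumption~\ref{as:weak} passes to $\cH$ by convexity. Thus $|I-H|_{\ell^\infty}=\max_i\big(1-H_{ii}+\sum_{j\ne i}|H_{ij}|\big)\le1-\alpha_w$.

\medskip\noindent\textbf{Setting (U).} Take $\tn X=\|X\|_r$. The $i$-th coordinate of $(I-H)X$ is bounded in absolute value by $(1-\inf V_{ii})|X^{(i)}|+\sum_{j\ne i}J_{ij}|X^{(j)}|$. These coefficients are deterministic and sum to at most $1-\alpha_w$.

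\medskip\noindent\textbf{Setting (D).} Let $\theta=\sqrt\alpha/(8C_1)$. For each $i$ let $W_i$ be the diagonal matrix with entries $w_j=(1+\theta\dist(i,j))^{-s}$, and take
\[
\tn X=\max_i\big\||W_iX|\big\|_r .
\]
Since $w_i=1$, we have $\|X\|_r\le\tn X$. The upper bound in \eqref{eq:equiv} follows from Minkowski's inequality in $L^{r/2}$ and
\[
\sum_jw_j^2=\int_0^\infty\frac{2s\,\#\{j:\theta\dist(i,j)\le t\}}{(1+t)^{2s+1}}\dd t\le\frac{2sC_0}{2s-n}\,\theta^{-n}\lesssim\kappa^{n/2}.
\]

Fix $i$ and $H\in\cH$, and put $\tau_{jk}=\log(w_j/w_k)$. Then $W_iHW_i^{-1}=H+A+A'$, where $A_{jk}=H_{jk}\sinh\tau_{jk}$ is antisymmetric and $A'_{jk}=H_{jk}(\cosh\tau_{jk}-1)$ is symmetric. The triangle inequality gives $e^{|\tau_{jk}|}\le(1+\theta\dist(j,k))^s$. By convexity in $\theta\in[0,1]$, we have $(1+\theta t)^\ell-1\le\theta(1+t)^\ell$ for $t\ge0$ and $\ell\ge1$. Taking $\ell=s$ and $\ell=s/2$,
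\begin{align*}
|\sinh\tau_{jk}|&\le e^{|\tau_{jk}|}-1\le\theta(1+\dist(j,k))^s,\\
\cosh\tau_{jk}-1&\le2\big(e^{|\tau_{jk}|/2}-1\big)^2\le2\theta^2(1+\dist(j,k))^s .
\end{align*}
Schur's test and Assumption~\ref{as:decay} give $|A|_{\ell^2}\le\theta C_1=\sqrt\alpha/8$ and $|A'|_{\ell^2}\le2\theta^2C_1\le\alpha/32$.

Let $x$ be a unit vector and $t=x\cdot Hx\in[\alpha,1]$. We have $|(I-H)x|^2\le1-t$, $|Hx|^2\le t$ and $x\cdot Ax=0$. Therefore
\[
|(I-H-A)x|^2=|(I-H)x|^2+2Hx\cdot Ax+|Ax|^2\le1-t+\frac t4+\frac t{64}\le1-\frac{47}{64}\alpha .
\]
It follows that $|W_i(I-H)W_i^{-1}|_{\ell^2}\le1-\frac{47}{128}\alpha+\frac1{32}\alpha\le1-\frac\alpha3$. This pointwise bound implies \eqref{eq:contract}.
\end{proof}

\subsection{Variation of constants}
Let $\omega=(1+\eta)h^2/2$ and $M_j=I-H_j$. Eliminating $e_j$ from \eqref{eq:diff} gives $\delta_1=\delta_0+\frac\omega he_0+\bar a_0$ and, for $j\ge1$,
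\[
\delta_{j+1}-(1+\eta-\omega)\delta_j+\eta\delta_{j-1}=\omega M_j\delta_j+\tfrac\omega hc_j+\bar a_j-\eta\bar a_{j-1}.
\]
Define scalars by $g_{-1}=0$, $g_0=1$, $g_{k+1}=(1+\eta-\omega)g_k-\eta g_{k-1}$, and $f_k=g_k-\eta g_{k-1}$. Solving the recurrence gives, for $k\ge0$ and arbitrary matrices $H_j$,
\begin{equation}\label{eq:voc}
\delta_{k+1}=f_k\delta_0+\frac\omega hg_ke_0+\sum_{j=1}^k\omega g_{k-j}\Big(M_j\delta_j+\frac{c_j}h\Big)+\sum_{j=0}^kf_{k-j}\bar a_j .
\end{equation}
With the $H_j$ held fixed, \eqref{eq:diff} is linear. So we may bound separately the part of the solution due to the initial data and the part due to the defects.

\begin{proof}[Proof of Proposition~\ref{prop:hmc}]
Here $\eta=1$ and $\omega=h^2$. Let $\theta=2\arcsin(h/2)$. Then $\cos\theta=1-h^2/2$ and $h\le\theta\le\pi h/3$, so $1/\sqrt{20}\le m\theta\le\pi/3$. The recurrence is solved by
\[
g_k=\frac{\sin((k+1)\theta)}{\sin\theta},\qquad f_k=\frac{\cos((k+\frac12)\theta)}{\cos(\theta/2)},\qquad f_k-\tfrac{h^2}2g_k=\cos((k+1)\theta).
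\]
For $0\le k<m$, both $hg_k$ and $f_k$ lie in $[0,1]$. Substitute $e_0=\frac h2(M_0-I)\delta_0+c_0$ in \eqref{eq:voc}. For $1\le k\le m$ this gives
\[
\delta_k=\cos(k\theta)\delta_0+\sum_{j=0}^{k-1}w_{kj}M_j\delta_j+R_k,\qquad\tn{R_k}\le R:=\sum_{j=0}^{m-1}\big(\tn{\bar a_j}+\tn{c_j}\big),
\]
with nonnegative weights $w_{k0}=\frac{h^2}2g_{k-1}$ and $w_{kj}=h^2g_{k-1-j}$ for $j\ge1$. When all $H_j$ and all defects vanish, $\delta_j$ is constant. This shows that $\sum_jw_{kj}=1-\cos(k\theta)\le\frac12$.

If the defects vanish, induction gives $\tn{\delta_k}\le\tn{\delta_0}$, and then
\[
\tn{\delta_m}\le\big(1-\alpha_*(1-\cos m\theta)\big)\tn{\delta_0}\le(1-\alpha_*/41)\tn{\delta_0}.
\]
If instead $\delta_0=0$, then $\max_{k\le m}\tn{\delta_k}\le\frac12\max_{k\le m}\tn{\delta_k}+R$, so $\tn{\delta_m}\le2R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ul}]
\textbf{The scalar recurrence.}
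By \eqref{eq:step}, $\omega\le h^2\le(1-\eta)^2/4\le(1-\sqrt\eta)^2$. Hence the polynomial $t^2-(1+\eta-\omega)t+\eta$ has real roots $\lambda\ge\lambda'\ge0$. They satisfy $\lambda\lambda'=\eta$ and $(1-\lambda)(1-\lambda')=\omega>0$, so $\eta\le\lambda'\le\sqrt\eta$ and $\lambda<1$. Thus $\tau:=1-\lambda=\omega/(1-\lambda')$ obeys
\[
\frac{h^2}{2(1-\eta)}\le\tau\le\frac{2h^2}{1-\eta}\le h,\qquad\tau\le1-\lambda' .
\]
In terms of the roots,
\[
g_k=\sum_{j=0}^k\lambda^{k-j}(\lambda')^j\ge0,\qquad\sum_{k\ge0}\omega g_k=1,\qquad f_k=\lambda^k+\lambda'\tau g_{k-1}.
\]

\medskip\noindent\textbf{Contribution of the defects.}
Let $\delta_0=e_0=0$. The last sum in \eqref{eq:voc} equals $Z_k+\tau\sum_{l=1}^k(\lambda')^lZ_{k-l}$, whose norm is at most $2\sup_j\tn{Z_j}$. So $N_k=\max_{j\le k}\tn{\delta_j}$ satisfies
\[
N_k\le(1-\alpha_*)N_k+\frac1h\sup_j\tn{c_j}+2\sup_j\tn{Z_j},
\]
which gives the last two terms of the claim.

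\medskip\noindent\textbf{Contribution of the initial data.}
Let the defects vanish, and put $\vartheta=1-\alpha_*\tau/4$. Then $\frac34\le\vartheta\le1-\alpha_*h^2/(8(1-\eta))$. Moreover $\vartheta-\lambda=(1-\frac{\alpha_*}4)(1-\lambda)$ and $\vartheta-\lambda'\ge(1-\frac{\alpha_*}4)(1-\lambda')$. It follows that $g_k\le\vartheta^k\sum_j(\lambda'/\vartheta)^j\le\frac43\vartheta^k/(1-\lambda')$. Hence $\frac\omega hg_k\le\frac43\vartheta^k$ and $0\le f_k\le\frac73\vartheta^k$. Also
\[
(1-\alpha_*)\sum_{k\ge0}\omega g_k\vartheta^{-k-1}=\frac{(1-\alpha_*)\,\omega\vartheta}{(\vartheta-\lambda)(\vartheta-\lambda')}\le\frac{1-\alpha_*}{(1-\alpha_*/4)^2}\le1-\frac{\alpha_*}2 .
\]
By \eqref{eq:voc}, $N'_k=\max_{j\le k}\vartheta^{-j}\tn{\delta_j}$ satisfies $N'_k\le4(\tn{\delta_0}+\tn{e_0})+(1-\frac{\alpha_*}2)N'_k$. This gives the first term of the claim.
\end{proof}

\section{Cancellation of Position Defects}\label{app:cancel}

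We use two standard inequalities for $r\ge2$. Real martingale differences satisfy \cite{Rio}
\begin{equation}\label{eq:rio}
\Big\|\sum_jD_j\Big\|_r^2\le(r-1)\sum_j\|D_j\|_r^2 .
\end{equation}
Smooth functions of $\xi\sim\mathcal N(0,I)$ satisfy \cite[Theorem 2.2]{Pis}
\begin{equation}\label{eq:pisier}
\|f(\xi)-\bE f(\xi)\|_r\le\tfrac\pi2\sqrt r\,\big\||\nabla f(\xi)|\big\|_r .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cancel}]
Fix a coordinate and treat $a$ as a scalar. The sequence $z_0,z_0',z_1,z_1',\dots$ is Markov, and so is its time reversal. Let
\[
Pf(q,p)=\bE f(q,\eta p+\sigma\xi).
\]
The operator $P$ is self-adjoint on $L^2(\mu)$. So it gives both the law of $z_{j+1}$ given $z_j'$ and the law of $z_j'$ given $z_{j+1}$. It suffices to write $2a_j$ as a telescoping term plus forward and backward martingale differences of suitable size.

\medskip\noindent\textbf{Time reversal of the step.}
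Let $\phi(z)=\bE[a\mid z]$, so that $\|\phi\|_r\le\|a\|_r$. The symmetry in Definition~\ref{def:step} changes the sign of $a$, and hence $\bE[a\mid z']=-\phi(\sfF z')$. Write
\begin{equation}\label{eq:split}
2a_j=\big[a_j-\phi(z_j)\big]+\big[a_j+\phi(\sfF z_j')\big]+\big[\phi(z_j)-\phi(z_{j+1})\big]+\big[\phi(z_{j+1})-\phi(\sfF z_j')\big].
\end{equation}
The first bracket is a forward martingale difference and the second is a backward one. Each has norm at most $2\|a\|_r$. By summation by parts, the third bracket contributes at most $2\|a\|_r$ to the norm of the weighted sum.

\medskip\noindent\textbf{Time reversal of the momentum update.}
The points $z_{j+1}$ and $z_j'$ have the same position. So the fourth bracket equals $\phi_+(z_{j+1})+\phi_-(z_j')$, where $\phi_+=\phi-\bE_p\phi$ and $\phi_-=-\phi_+\circ\sfF$. Both functions have mean zero in $p$ and norm at most $2\|a\|_r$. On such functions $P$ has $L^2$ norm at most $\eta$. Therefore the series
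\[
\psi_\pm=\phi_\pm+P\phi_\mp+P^2\phi_\pm+P^3\phi_\mp+\cdots
\]
converge in $L^2(\mu)$, and $\psi_\pm-P\psi_\mp=\phi_\pm$. The fourth bracket becomes
\begin{equation}\label{eq:split2}
\big[\psi_+(z_{j+1})-P\psi_+(z_j')\big]+\big[\psi_-(z_j')-P\psi_-(z_{j+1})\big],
\end{equation}
which is again a forward plus a backward martingale difference.

We bound these term by term. For $f\in L^r(\mu)$ and $l\ge1$, we have $P^lf(q,p)=\bE f(q,\eta^lp+\sqrt{1-\eta^{2l}}\,\xi)$. As in \eqref{eq:bessel}, this gives
\[
|\nabla_pP^lf|\le\frac{\eta^l}{\sqrt{1-\eta^{2l}}}\,\big(P^l(f^2)\big)^{1/2}.
\]
Apply \eqref{eq:pisier} to $\xi\mapsto P^lf(q,\eta p+\sigma\xi)$ at fixed $(q,p)$, and then integrate over $\mu$. We obtain
\[
\big\|P^lf(z_{j+1})-P^{l+1}f(z_j')\big\|_r\lesssim\sqrt r\,\sigma\frac{\eta^l}{\sqrt{1-\eta^{2l}}}\|f\|_r .
\]
For $l=0$ the left side is at most $2\|f\|_r$. The same bounds hold with $z_j'$ and $z_{j+1}$ exchanged. If $\eta=0$ the terms with $l\ge1$ vanish. Otherwise
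\[
\sum_{l\ge1}\frac{\eta^l}{\sqrt{1-\eta^{2l}}}\le\int_0^\infty\frac{\eta^t\dd t}{\sqrt{1-\eta^{2t}}}=\frac\pi{2\log(1/\eta)}\le\frac\pi{2(1-\eta)} .
\]
Since $\sigma\le\sqrt{2(1-\eta)}$, each bracket in \eqref{eq:split2} has norm $O\big(\sqrt{r/(1-\eta)}\,\|a\|_r\big)$.

\medskip\noindent\textbf{Conclusion.}
Apply \eqref{eq:rio} to each of the four martingale difference sequences in \eqref{eq:split} and \eqref{eq:split2}, reading the backward ones in reverse order. The squared weights satisfy $\sum_j\lambda^{2(k-j)}\le1/(1-\lambda)$, and the claim follows.
\end{proof}

\section{Sampling Bias Bounds}\label{app:bias}

We first check that $\pi_h$ is well defined on the whole range \eqref{eq:step}. Two copies of an algorithm driven by the same noise differ by a solution of \eqref{eq:diff} with no defects. Apply Propositions~\ref{prop:hmc} and~\ref{prop:ul} pathwise, with the Euclidean norm and $\alpha_*=\alpha$. The position difference decays at a deterministic geometric rate, and for UL so does $e_k=\frac h\omega(\delta_{k+1}-\delta_k)$. Some power of the transition kernel is therefore a strict contraction in $W_2$. So there is a unique invariant law with finite second moment, and $\rho_k$ converges in $W_2$ to its position marginal $\pi_h$.

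\begin{proof}[Proof of Proposition~\ref{prop:master}]
For $Y\sim\pi$ we have $\nabla V(Y)=H(Y-x_*)$ with a random $H\in\cH$. Equivalently, $Y-x_*=(I-H)(Y-x_*)+\nabla V(Y)$. Proposition~\ref{prop:norm} and Lemma~\ref{lem:basic}(c) give
\begin{equation}\label{eq:init}
\tn{Y-x_*}\lesssim\Gamma\sqrt r/\alpha_* .
\end{equation}
Use step (ii) of Proposition~\ref{prop:step} if $hr^b\Lambda\le1$, and step (i) otherwise. In either case
\begin{equation}\label{eq:defects}
\|a\|_r+\|c\|_r\lesssim h\cE,\qquad h^2\sqrt r\lesssim\cE .
\end{equation}

\medskip\noindent\textbf{HMC.}
Use the coupling of Section~\ref{sec:sketch-hmc}. By Lemma~\ref{lem:basic}(d), the end defects \eqref{eq:ends} have norm $O(h^2\sqrt r)$. Since $m\le1/h$, Proposition~\ref{prop:hmc} together with \eqref{eq:hmc-init}, \eqref{eq:equiv} and \eqref{eq:defects} yields
\[
\tn{Y_{k+1}-X_{k+1}}\le(1-\nu_*)\tn{Y_k-X_k}+O(\Gamma\cE).
\]
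Iterate this from \eqref{eq:init}. Since $Y_k\sim\pi$ and $\|\cdot\|_r\le\tn\cdot$, the bound on $\cW_r(\rho_k,\pi)$ follows.

\medskip\noindent\textbf{UL.}
Use the coupling of Section~\ref{sec:sketch-ul}. For step (i), \eqref{eq:Zcrude} gives $\|Z_k\|_r\lesssim h\sqrt r$. For step (ii), \eqref{eq:Zfine} gives $\|Z_k\|_r\lesssim h^2r^{5/2}\Lambda$. In both cases $\|Z_k\|_r\lesssim\cE$.

Let $Y_k\sim\pi$ be the position of $\Phi_{h/2}z_k$. By \eqref{eq:midpoint} and \eqref{eq:defects}, $\|y_k-Y_k\|_r\lesssim\cE$. We have $\delta_0=y_0-x_*$ and $e_0=p_0'$, so \eqref{eq:init} gives $\tn{\delta_0}+\tn{e_0}\lesssim\Gamma(\sqrt r/\alpha_*+\cE)$. Proposition~\ref{prop:ul} now shows that
\[
\cW_r(\rho_k,\pi)\le\tn{\delta_k}+\|y_k-Y_k\|_r\lesssim\frac\Gamma{\alpha_*}\Big(\cE+\frac{\sqrt r}{\alpha_*}(1-\nu_*)^k\Big).
\]

\medskip\noindent\textbf{The limit.}
For either algorithm, the couplings of $\rho_k$ and $\pi$ form a tight sequence, and any weak limit point couples $\pi_h$ and $\pi$. The $r$-th moment of each coordinate of the difference is lower semicontinuous under weak convergence. This gives the bound on $\cW_r(\pi_h,\pi)$.
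\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:weak} and~\ref{thm:decay}]
In the original units, Proposition~\ref{prop:master} reads
\[
\cW_r(\pi_h,\pi)\lesssim\frac{\Gamma\beta}{\alpha_*}\,h\sqrt r\,\min\{1,\,h\sqrt\beta\,r^b\Lambda\},
\]
with $\Lambda=\log\frac1{h\sqrt\beta}$ in (W) and $\Lambda=1$ in (U) and (D). Combine this with \eqref{eq:compare}. The choice $r=r_d$ in (W), (U) and (D) gives, respectively, \eqref{eq:weak}, its version without $\log\frac1{h\sqrt\beta}$, and \eqref{eq:decay}. The choice $r=2$ in (U) and (D) gives \eqref{eq:weak-marg} and \eqref{eq:decay-marg}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
In this proof constants may depend on $\alpha$, $\beta$ and $\alpha_w$ as well. With $r=2$, Proposition~\ref{prop:master} and \eqref{eq:compare} give
\[
W_2(\rho_k^S,\pi^S)\lesssim\sqrt K\big(h^2+e^{-\nu_*k}\big).
\]
Choose $h\le\frac14$ comparable to a small multiple of $K^{-1/4}\varepsilon^{1/2}$, with $1/h$ an integer. For HMC take $m=1/h$. Then $O(\log(K/\varepsilon))$ iterations suffice, and each costs $O(1/h)$ gradients. For UL with $\gamma=4$ we have $2h\le1-\eta\le4h$. So \eqref{eq:step} holds and $\nu_*\ge\alpha_*h/32$, and $O(h^{-1}\log(K/\varepsilon))$ steps suffice.
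\end{proof}

\end{document}
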